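# Predicting Depth-Limited Alpha-Beta Search with a One-Bound Transposition Table Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transposition tables are meant to spare alpha-beta search from repeating work on positions that it has already seen. We study what such a search computes, and at what cost, when the game is an explicitly given acyclic graph and the table has room for every position. Although the minimax value of such a graph can be found in linear time, predicting the result of a depth-limited search is PSPACE-complete. This holds for both algorithms examined by Wesselink, Huizing and van de Wetering, including the one they verified. More generally, we classify the 32 variants given by five standard design choices, among them principal variation search and best-move ordering, with or without iterative deepening. Prediction takes polynomial time if the table stores two bounds and prefers deeper entries, and is PSPACE-complete otherwise. Hence, unless NP = PSPACE, no correctness criterion with short, efficiently checkable witnesses describes the results of a hard variant exactly. We also show that the two original algorithms need 2^{Ω(n)} steps on certain layered graphs with n positions, whereas two bounds per entry guarantee polynomial time on all layered graphs.

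## 1 Introduction

Alpha-beta pruning evaluates a game tree while skipping branches that cannot influence the result. Its classical analysis by Knuth and Moore [5] concerns trees. In most games, however, different move sequences lead to the same position, and programs therefore cache results in a transposition table. Marsland [7] describes the traditional table, which holds one value and a flag per position. Plaat et al. [9] use tables with two bounds, and Breuker et al. [2] compare replacement schemes experimentally. Li et al. [6] prove a cached search on acyclic graphs correct for partially ordered values.

With a depth limit, a cached result may come from a deeper search than the one requested, so the returned value need not be the minimax value at any fixed depth. Wesselink, Huizing and van de Wetering [12] call a value correct if it is justified by a *witness*, an expansion of the truncated game tree. They verify that one common algorithm, NegamaxTTW, meets this criterion, and show that Marsland's algorithm, NegamaxTTM, does not.

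Their criterion says which values are acceptable. It leaves open which values the algorithms actually return, and whether the table bounds the work in terms of the number of positions. We answer both questions.

- Predicting the returned value is PSPACE-complete for 24 of 32 standard variants, including NegamaxTTW and NegamaxTTM. It takes polynomial time for the other eight (Theorem 1).
- If new results always replace old ones and entries may also be lost at any time, deciding whether a value can be returned is still PSPACE-complete (Theorem 2).
- All 32 variants have superpolynomial running time (Theorem 3). NegamaxTTW and NegamaxTTM take exponential time even on graphs where each position occurs at only one depth (Theorem 4).

The familiar PSPACE-hardness of board games comes from their exponentially many positions. Here all positions are listed in the input, and the hardness comes from the algorithm. A stored bound can be overwritten, restored, and observed by a shallower search, so an entry can serve as a bit of memory.

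The idea of measuring an algorithm by the complexity of predicting it is taken from work on the simplex method by Disser and Skutella [3], Adler et al. [1], and Fearnley and Savani [4]. Martelli [8] proved an exponential re-expansion bound for A*. We know of no earlier result of either kind for alpha-beta search with an unbounded table.

## 2 Definitions

A *game graph* is a finite rooted acyclic graph with n nodes. Each node has an ordered list of children, an integer evaluation, and a color ±1 that alternates along edges. We write e(u) = u.color · u.eval for the evaluation as seen by the player to move, and K for the number of distinct evaluations. The graph is *layered* if, for each internal node, all paths from the root to that node have the same length.

In [12], structurally equal nodes share a table entry. The internal nodes in our constructions are structurally distinct, and leaves never receive entries, so this convention makes no difference.

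### 2.1 Alpha-beta Pruning

A *call* consists of a node, a window (α, β) with α < β, and a remaining depth. It *fails high* if it returns at least β, and *fails low* if it returns at most α. A window with β = α + 1 is a *null window*.

A child that returns −x is *worth* x to its parent. In a child list, ⟨x⟩ denotes a leaf worth x.

### 2.2 Transposition Tables

The table T is initially empty and has one slot per node. An entry consists of a depth, a lower bound lo, an upper bound hi, and possibly a best move. The flags lowerbound, upperbound and exact correspond to the intervals [x, ∞), (−∞, x] and [x, x].

In a *lossy* execution, arbitrary entries may be deleted at any moment outside a lookup or an update. Executions are not lossy unless we say so.

## 3 Algorithm Pseudocode

The algorithm below has five independent switches.

- NARROW: stored bounds narrow the window.
- DEEP: an entry is never replaced by a shallower result.
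- TWO: results of equal depth are combined into a pair of bounds [9].
- SCOUT: later children are first searched with a null window, as in principal variation search [7, 10].
- MOVE: the stored best move is tried first, whatever the depth of the entry.

```
function Search(u, α, β, d):
  if u ∈ T and T[u].depth ≥ d:                        ▷ Table Lookup
    if T[u].lo ≥ β: return T[u].lo
    if T[u].hi ≤ α: return T[u].hi
    if T[u].lo ≥ T[u].hi: return T[u].lo
    if NARROW: α := max(α, T[u].lo); β := min(β, T[u].hi)

  if d = 0 or u is a leaf: return e(u)                ▷ Negamax Search
  α0 := α; value := −∞; best := none
  for each child v in order (if MOVE, the stored move first):
    if SCOUT and v is not the first child searched:
      x := −Search(v, −α−1, −α, d−1)
      if α < x < β: x := −Search(v, −β, −α, d−1)
    else:
      x := −Search(v, −β, −α, d−1)
    value := max(value, x)
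    if x > α: α := x; best := v
    if α ≥ β: break

  if DEEP and u ∈ T and T[u].depth > d: return value  ▷ Table Update
  if not (TWO and u ∈ T and T[u].depth = d):
    T[u].lo := −∞; T[u].hi := ∞; T[u].depth := d
  if value > α0: T[u].lo := value
  if value < β:  T[u].hi := value
  if best ≠ none: T[u].move := best
  return value
```

NegamaxTTW is the variant with all switches off. NegamaxTTM has exactly NARROW and DEEP on. A call is a *hit* if it returns during the lookup, and an *expansion* if it enters the loop.

A *single search* to depth D is the call Search(root, −∞, ∞, D). *Iterative deepening* makes this call for depths 1, …, D with the same table, and returns the last result.

## 4 Complexity of Prediction

Fix a variant. The problem PREDICT takes a game graph, a depth D ≤ n and an integer x, and asks whether the search returns x.

**Theorem 1.** *For a single search as well as for iterative deepening, PREDICT is in P if TWO and DEEP are both on. For each of the other 24 variants it is PSPACE-complete, even with evaluations of polynomial magnitude.*

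Membership in PSPACE is immediate, because the table and the stack have polynomial size. For hardness we compile a program into a game graph. The main obstacle is that the table tends to suppress every execution of a subroutine after the first. Sections 4.1 and 4.2 overcome this, Section 4.3 provides memory, and Section 4.4 completes the reduction. Section 4.5 treats the tractable variants.

### 4.1 Chains

A *chain* is a path z₀, z₁, …, z_m in which each node has the next as its only child, and z_m is a leaf. We express all values, windows and bounds in a chain from the viewpoint of the player at z₀. At odd positions they are therefore negated, and the two ends of an interval are exchanged. Let f(i) be the evaluation of z_i from this viewpoint.

A call or an entry of depth d at z_i has *horizon* i + d. A call of horizon h descends until it has a hit or reaches z_h. It returns either f(h) or a bound from an entry of horizon at least h. Each node expanded on the way then performs a table update with this value.

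The last node of each chain below lies beyond every horizon used. We give it an evaluation of its own, which makes different chains structurally distinct. All other unspecified evaluations are 0.

**Lemma 1.** *Let Z = (z_i, …, z_j) be a segment of a chain that is entered only through z_i. Suppose that all calls entering Z have horizon at most H, where H > j. After any such call of horizon H, every entry in Z has horizon H. Without DEEP, this also holds in lossy executions.*

*Proof.* With DEEP, the first call of horizon H passes through all of Z. The entries keep horizon H from then on.

Without DEEP, every call overwrites an initial part of Z. We claim that, between calls, no entry of smaller horizon comes after an entry of horizon H. Deletions and calls of smaller horizon preserve this property. A call of horizon H can be stopped in Z only by an entry of horizon H, and it overwrites everything before that entry. It therefore leaves only entries of horizon H. ∎

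Fix a positive integer M. For a > 0 and h ≥ 0, an *(a, h)-cap* is a chain z₀, …, z_{h+5} with

f(h) = −a,  f(h+2) = M,  f(h+4) = −a.

It is *clean* if all finite bounds stored in it equal −a.

**Lemma 2.** *Suppose that a cap is entered only at z₀, and only by calls of depth h, calls of depth h+2 with α ≥ 0, and calls of depth h+4 with β ≤ −a.*

1. *A call of depth h on a clean cap returns −a and leaves it clean.*
2. *A call of depth h+2 returns M.*
3. *A call of depth h+4 returns −a and leaves the cap clean.*

*Without DEEP, this also holds in lossy executions.*

*Proof.* In part 1, the only value that can be returned is −a.

By induction, calls of horizon h+4 return −a and fail high. Hence all entries of that horizon are [−a, ∞), and Lemma 1 gives part 3.

These entries cannot stop a call with α ≥ 0. By induction, calls of horizon h+2 therefore return M and store no other value. ∎

### 4.2 Control Nodes

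A *skeleton* is an acyclic graph in which each node has at most two ordered children. Each node u has a *depth* d(u) ≥ 1 and an integer *scale* s(u) with 0 < s(u) < M. We require:

- **(S1)** If c is a child of u, then d(c) = d(u) − 1 and s(c) ≤ s(u) − 2.
- **(S2)** A second child has a smaller scale than the first.
- **(S3)** Two different paths with the same endpoints have length at least 5.

Descendants and distances refer to the skeleton, and a node counts as its own descendant.

Each skeleton node u becomes a *control node* of the game and receives its own (s(u)+1, d(u)−1)-cap. Its children in the game are, in order:

1. the *guard* ⟨−s(u)⟩;
2. a possibly empty list of *tests*;
3. its children in the skeleton;
4. the leaf ⟨s(u)⟩;
5. its descendants at distance 3;
6. the caps of its descendants at distance 4;
7. a possibly empty list of *writes*;
8. its own cap.

Tests and writes are nodes from which no control node or cap can be reached. They are specified in Section 4.4. Until then we make the following assumption.

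**(A)** Every call on a test of a node u returns ±s(u), and every call on a write fails high.

Groups 5 and 6 are shortcuts, so they reach their nodes with more depth than usual. Group 5 erases the results and best moves of completed subroutines. Group 6 cleans the caps that this erasure has disturbed.

Write s = s(u). The node u is *ready* if it has no entry, or if

lo ∈ {−∞, −s},  hi ∈ {s+1, ∞},

and its stored move, if any, is the guard. It is *fresh* if it is ready and its cap is clean. It is *spent* if its entry has depth d(u) and its stored move is its cap.

We distinguish three kinds of calls on u:

- a *low call* has positive depth and β ≤ −s;
- a *probe* has depth d(u) and a null window with α ≥ s+1;
- a *run* has depth d(u), α ≤ −s and β ≥ s+1.

**Lemma 3.** *Consider a low call on u. Suppose that u is ready, or that u is spent and the call has depth d(u)+2 and β > −M. Then the call returns −s(u) and leaves u ready. It visits only the guard and, if u was spent, possibly the cap.*

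*Proof.* On a ready node, either the bound lo = −s gives a hit, or the guard is searched first and causes a cutoff.

On a spent node, the entry is too shallow to be used. With MOVE, the cap is searched first. By Lemma 2(2) it is worth −M < β. In either case the guard then causes a cutoff and becomes the best move. The new result is deeper than the old entry, so it replaces that entry by [−s, ∞). ∎

**Lemma 4.** *Assume (A), and let all descendants of u be fresh. A probe or a run of u returns s(u)+1, and calls caps only as permitted in Lemma 2. Moreover:*

1. *A probe leaves all descendants fresh. The only tests and writes that it may call are those of u, with upper window end −α.*
2. *A run is an expansion. It calls the tests of u with upper window end s(u) until one has returned −s(u), and with upper end −s(u) after that. If all tests return s(u), it runs the skeleton children in order, each preceded by a probe under SCOUT. Otherwise these children receive only low calls. It then calls the writes with upper end −s(u).*
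3. *After a run, descendants at distance at most 2 are ready or spent, those at distance 3 are ready, and all others are fresh.*

*Without DEEP, this also holds in lossy executions.*

If SCOUT searches a test twice, its result means the second one.

*Proof.* Consider a probe. If it is a hit, it returns hi = s+1. Otherwise the children receive the window (−α−1, −α), where −α ≤ −s−1. The calls in groups 3 and 5 are low calls on ready nodes. Lemma 2(3) applies to group 6, and Lemma 2(1) to group 8. The cap of u is worth s+1, and every other child in groups 1–6 is worth at most s.

For the writes in a probe we need the slightly stronger fact that each is worth at most s. We include this in (A): *a write of u is always worth at most s(u)*. It is checked with the rest of (A) in Section 4.4.

The probe thus fails low with value s+1 and records no best move. Everything remains fresh.

For runs we use induction on d(u). Since u is ready, there is no hit, and narrowing preserves α ≤ −s and β ≥ s+1. The children are searched in their listed order. The guard makes α = −s. A test that returns s changes nothing. A test that returns −s raises α to s < β.

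If some test has raised α, the skeleton children receive low calls and stay fresh. Otherwise let c₁ be the first skeleton child, if there is one. Under SCOUT it first receives the window (s−1, s), which is a probe by (S1). It is then worth −s(c₁)−1, which lies strictly between α and β, so it is searched again. With or without SCOUT, it therefore receives the window (−β, s) while all its descendants are fresh. This is a run, after which α = −s(c₁)−1.

Let c₂ be the second child, if there is one. By (S3), a common descendant of c₁ and c₂ has distance at least 4 from c₁. Hence all descendants of c₂ are fresh. By (S2), the window (s(c₁), s(c₁)+1) is a probe of c₂, and −s(c₂)−1 > α. So c₂ is run in the same way.

At this point, proper descendants of u at distance at most 3 are ready or spent. Those at distance 4 are ready, and more distant ones are fresh. After group 4 we have α = s < β, so each remaining child receives upper window end −s.

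A node v in group 5 is called at depth d(v)+2, and becomes ready by Lemma 3. A cap in group 6 is called at depth h+4, and becomes clean by Lemma 2(3). These children and the writes are worth at most s. Finally, the cap of u is still clean, so it is worth s+1 and becomes the best move.

The update makes u spent, unless DEEP preserves a deeper entry, in which case u stays ready. Deletions preserve readiness and cleanliness, and turn spent nodes into ready ones. They therefore do not affect the argument. ∎

### 4.3 Memory Cells

In this subsection and the next, TWO and DEEP are not both on. Put g = 14. A *cell* x is a chain x₀, …, x₁₃ with

f(6) = f(8) = f(12) = −g,  f(10) = g.

Its *front* is x₀, …, x₅, and the rest is its *core*. We use the following operations.

| operation | enters at | depth | horizon | window |
|---|---|---|---|---|
| test | x₀ | 6 | 6 | β = g or β ≤ −g |
| wipe | x₀ | 8 | 8 | β ≤ −g |
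| set | x₆ | 4 | 10 | −g < β ≤ g |
| erase, without DEEP | x₆ | 6 | 12 | β ≤ −g |
| erase, with DEEP | x₆ | 4 | 10 | α ≥ g |

A cell is used *regularly* if its operations fall into phases of the following form: one or more erases, one or more wipes, any number of sets, and any number of tests. Calls of horizon less than 6 may enter at x₀ before the first phase. The cell is *true* if a set has occurred in the current phase, and *false* otherwise.

**Lemma 5.** *Under regular use:*

1. *Wipes return −g, and sets return g. Erases return −g without DEEP, and g with DEEP.*
2. *Tests return ±g, and tests of a false cell return −g.*
3. *A test of a true cell with β = g returns g.*

*Without DEEP, parts 1 and 2 also hold in lossy executions.*

*Proof.* We first consider the core, which tests never modify.

Suppose that DEEP is off. Erases return −g and fail high, so entries of horizon 12 are [−g, ∞). These cannot stop a set, which has β > −g. Hence sets return g, and entries of horizon 10 are [g, ∞). After an erase, the core has only entries of horizon 12, by Lemma 1. The following wipes therefore return −g, and the core contains no finite bound other than −g until a set occurs. All this is unaffected by deletions. In the absence of deletions, x₆ holds [g, ∞) from a set until the next erase.

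Suppose that DEEP is on, so that TWO is off. The first erase stores (−∞, g] with horizon 10 at x₆, …, x₉. This interval neither stops nor narrows a set, which replaces it by [g, ∞) at all four nodes. That interval in turn neither stops nor narrows an erase, which restores (−∞, g]. A repeated set or erase is a hit at x₆. A wipe meets only the intervals (−∞, g] in the core, so it returns −g, and it is too shallow to replace them.

This proves part 1. It also shows that a test reaching x₆ obtains −g from a false cell and, without deletions, g from a true one.

Now consider the front. Its entries of horizon 8 come from wipes and equal [−g, ∞). By Lemma 1, it has no other entries after a wipe. Part 2 follows by induction over the tests of the phase.

For part 3, we show by induction over the tests of a true cell that all front entries have hi = ∞. A test with β ≤ −g returns ±g and so fails high. A test with β = g cannot have β narrowed in the front, and can be stopped there only by lo = g. Whether or not it reaches x₆, it returns g and fails high. ∎

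### 4.4 Simulation of a Turing Machine

**Instructions.** Each instruction is a new skeleton path u₉ → u₈ → u₇ → u₆ → u₅ with d(u_i) = i. Every parent of u₉ will have scale 40, and u₉ as its only skeleton child.

A *rule* y ← x¹ ∧ … ∧ xʳ, with r ≥ 0, has scales s(u_i) = 2i. The first nodes of the cells x¹, …, xʳ are the tests of u₇, whose scale is g. The node y₆ is a write of u₅.

By Lemma 4, the tests are called at depth 6 with β ∈ {14, −14, −15}. The node y₆ is called exactly when all tests in the run of u₇ return g. It is then called at depth 4 with β ∈ {−10, −11}, which is a set.

An instruction W(i, v) has scales s(u_j) = 4j, no tests, and the single write v at u_i. It calls v once or twice, at depth i−1 and with β ∈ {−4i, −4i−3}.

Without DEEP, we define

clear(x) = W(7, x₆); W(9, x₀).

This erases and then wipes x. Both writes are worth 14.

With DEEP, we give x a *gate* q with children (⟨−30⟩, x₆), and define

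clear(x) = W(8, q); W(6, q); W(9, x₀).

The first instruction calls q at depth 7 with β ≤ −32. On its first use, the leaf causes a cutoff, and q obtains the entry [−30, ∞) with the leaf as best move. This entry is never replaced. Here q is worth 30 ≤ s(u₈).

The second instruction calls q at depth 5 with −27 ≤ β ≤ −24. Neither the entry nor the leaf stops this call. So x₆ is called at depth 4 with lower window end at least 24, which is an erase. It returns 14, so q fails high and is worth 14 ≤ s(u₆). The third instruction wipes x.

**Composition.** Given skeletons P and Q, either disjoint or identical, we form P; Q by adding a new top node. Its depth is 5 more than the greater of their top depths. Two paths of new nodes lead from it to the tops of P and Q, in that order. New nodes of depth d have scale 4d, except that the second child of the top has scale 4d−1.

Conditions (S1)–(S3) are preserved, and a run of P; Q runs P and then Q. Forming P; P adds only nine skeleton nodes. Hence 2^k repetitions cost 9k nodes.

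**The program.** Take a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space N. Encode its configurations as words of length N over a fixed alphabet Γ, with the state attached to the scanned symbol. Each symbol of the next configuration is a function δ of the symbol at that position and its two neighbors.

We may assume that halting configurations are fixed points, and that the machine accepts exactly when the final word begins with a symbol acc. It halts within 2^k steps, where k = N⌈log₂|Γ|⌉.

Use cells X(i,a) and Y(i,a), for 1 ≤ i ≤ N and a ∈ Γ. The program clears all X-cells and sets those of the initial configuration, using rules without premises. It then repeats the following steps 2^k times.

1. Clear all Y-cells.
2. Execute all rules Y(i, δ(a,b,c)) ← X(i−1,a) ∧ X(i,b) ∧ X(i+1,c). At either end of the word, treat the missing neighbor as blank and omit its premise.
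3. Clear all X-cells.
4. Execute all rules X(i,a) ← Y(i,a).

Assumption (A) holds throughout. Indeed, consider a first call that violates it. Up to that call the execution proceeds as in Lemma 4, so all cells are used regularly. By Lemma 5 and the computations above, a test returns ±14. A write of u is worth at most s(u), and so fails high. This is a contradiction.

Lemmas 4 and 5 now show that a run executes the program. At its end, X(1,acc) is true exactly when the machine accepts.

**The root.** Let p be the top of the program. By adding one control node of scale 4d if necessary, we make D = d(p)+1 odd. Put M = 4D. The root has the children

(z, p, ⟨−g⟩, o).

Here z is a chain z₀, …, z_D with f(i) = −M for i < D−1 and f(D−1) = M. The node o begins a path of D−7 single-child nodes that leads into the first node of X(1,acc).

In a search to depth D, all depths at which an internal node can be reached have the same parity. We color nodes accordingly. Control nodes are structurally distinct because their caps are, and gates because their cells are. The graph is constructed in polynomial time.

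Consider an iteration of depth less than D. The child z is worth M and becomes the best move. The node p is evaluated at depth 0 or receives a low call, so all control nodes stay fresh. The call on o returns 0 and leaves only entries that are too shallow to be used later. Hence these iterations do not disturb the last one.

At depth D, the child z is worth −M. Then p is run, after a probe under SCOUT, and is worth −s(p)−1. The next leaf raises α to −g. Since D−7 is even, the call on o becomes a test of X(1,acc) with β = g.

If the cell is true, o is worth −g. If it is false, o is worth g, also on a second search. So the root returns −14 if the machine accepts, and 14 otherwise. This proves the hardness part of Theorem 1.

### 4.5 The Tractable Variants

**Lemma 6.** *With TWO, an entry is updated at most 2K+1 times during any period in which its depth is unchanged.*

*Proof.* By acyclicity, the entry of u does not change while u is being expanded. An expansion at the stored depth requires lo < β, hi > α and lo < hi. These inequalities survive narrowing.

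A result at least β therefore strictly raises lo and keeps hi. A result at most α₀ strictly lowers hi and keeps lo. Each of these can happen at most K times. Any other result makes lo = hi, after which all calls at this depth are hits. ∎

With TWO and DEEP, stored depths never decrease. There are thus at most U = nD(2K+1) updates in total, including all iterations. Moreover, every finite window end lies within 1 of an evaluation or its negation. So there are only polynomially many tuples (u, α, β, d).

Simulate the search with an auxiliary cache indexed by these tuples. Record a call in the cache if no update occurred during it, and empty the cache at every update. A recorded answer is correct, because the table has not changed since that call began.

Between consecutive updates, each tuple is simulated at most once as a call containing no update. At most (D+1)U calls contain an update. Each simulated call makes at most two direct calls per child. The simulation therefore takes polynomial time, which completes the proof of Theorem 1. ∎

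### 4.6 Consequences for Correctness Criteria

Real tables lose entries through collisions. One might hope that allowing such losses gives a simpler set of possible results.

**Theorem 2.** *For each variant without DEEP, including NegamaxTTW, it is PSPACE-complete to decide whether some lossy execution returns a given value. This holds for a single search and for iterative deepening.*

*Proof.* An execution can be guessed in polynomial space, and NPSPACE = PSPACE [11].

For hardness, use the graph of Section 4.4. If the machine accepts, the execution without losses returns −14.

In any lossy execution, Lemma 4 and parts 1 and 2 of Lemma 5 remain valid. Thus every clear is performed, and a rule sets its conclusion only if all its premises are true. By induction, a cell that is true in the lossy execution is also true at the same program point without losses. The root can return −14 only if X(1,acc) is true, and hence only if the machine accepts. ∎

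Call a correctness criterion *exact* if, for every graph and depth, it accepts precisely the values that the search can return.

**Corollary 1.** *Unless NP = PSPACE, none of the 24 hard variants has an exact criterion given by witnesses of polynomial size that can be checked in polynomial time. The same holds for lossy executions of the variants without DEEP.*

*Proof.* Such a criterion would place the problem of Theorem 1 or 2 in NP. ∎

For comparison, the criterion of [12] can be decided in polynomial time. Let V(u,d) be the set of negamax values of the expansions of u that are complete to depth d. For a leaf it is {e(u)}. For an internal node and d > 0, it contains x exactly when some child v has −x ∈ V(v,d−1), and every child has a value at least −x in its set. Finally, V(u,0) = {e(u)} ∪ V(u,1). These sets have at most K elements and can be computed bottom-up.

In the permissive table model of [12], any valid entry may appear at any time. There the criterion is exact for NegamaxTTW, since any witness value can appear as an exact entry at the root. Theorem 2 shows what changes when entries may vanish but must be produced by the search: the set of results goes from polynomial-time decidable to PSPACE-complete.

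## 5 Running Time

The bounds in this section concern a single search and need no complexity assumption.

### 5.1 General Graphs

**Theorem 3.** *For each of the 32 variants and every k, there is a game graph with O(k²) nodes and bounded out-degree on which a search to depth O(k) expands one node at least 2^k times. Without MOVE, O(k) nodes suffice.*

*Proof.* Let P₀ be one skeleton node of depth 1 and scale 4, and let P_{j+1} = P_j; P_j. There are no tests or writes. Put D = 5k+2 and M = 4D, and give the root the children ⟨−M⟩ and the top of P_k. By Lemma 4, P₀ is run 2^k times. There are O(k) control nodes, each with a cap of length O(k).

Without MOVE, Lemma 2(2) is never used. Each cap can then be replaced by a leaf worth s(u)+1, and the control nodes can be distinguished by their evaluations. ∎

### 5.2 Layered Graphs

The preceding construction reaches positions at different depths. In games such as Hex or Connect Four this cannot happen. Nevertheless, a one-bound table can fail on layered graphs as well.

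**Theorem 4.**

1. *With TWO, a search of a layered graph expands each node at most 2K+1 times.*
2. *Suppose that TWO, SCOUT and MOVE are off, as in NegamaxTTW and NegamaxTTM. For every k there is a layered graph of height 5k+2, with a bounded number of nodes per layer, on which a full-depth search expands one node at least 2^k times.*

Part 1 follows from Lemma 6. For part 2, a node's lower bound must be erased by making it fail low at the same depth. This causes a cutoff at its parent, so one expansion can reset only one child. We therefore use *hubs*, each of which resets twenty children under a sequence of rising windows.

**Construction.** The depth of a node is now the unique depth at which it is called. Internal nodes receive distinct evaluations, which the search never uses.

A *driver* at depth t with parameter a has the children

(⟨a⟩, inner children, ⟨30(t+1)⟩).

It is *plain* if a = −30t. Block 0 consists of a plain driver R₀ at depth 1, without inner children.

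For k ≥ 1, put d = 5k+1 and B = 30(d−4). All leaves in lower blocks will have absolute value at most B. Put b_i = B+22−i for 1 ≤ i ≤ 20.

The *targets* of block k are the drivers and hubs of block k−1. List them as t_{ij} with 1 ≤ i, j ≤ 20, repeating targets if necessary. Block k contains the following nodes.

- There are *pumps* p_{ij} at depth d−4, with children (⟨−B−1⟩, π_{ij}, ⟨b_i⟩). Here π_{ij} is a private *link* of single-child nodes leading to t_{ij}. It has between 0 and 4 nodes, as layering requires. An empty link stands for t_{ij} itself.
- There are two sets H and H′ of twenty hubs at depth d−3. The j-th hub of either set has children (⟨−B−22⟩, p_{1j}, …, p_{20,j}, ⟨0⟩).
- There are *queries* Q(θ, S), where S is a set of hubs or of pumps. A query is a driver with parameter θ−1, whose only inner child is a driver with parameter −θ and inner children S. For pumps, one plain driver is placed above this pair. Each query thus starts at depth d−1.
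- There are two *call paths*, each consisting of four plain drivers that lead from depth d−1 to R_{k−1}.
- There is a plain driver R_k at depth d. Its inner children are the queries of Refresh(H), a call path, the queries of Refresh(H′), and the other call path.

The sequence Refresh(H) consists of rounds i = 1, …, 20. Writing S_i = {p_{i1}, …, p_{i,20}}, round i consists of three new queries

Q(−b_i, H),  Q(−B, S_i),  Q(B+1, S_i).

A block has 1 + 2·20·8 + 8 = 329 drivers and 40 hubs. So 400 places suffice for the targets of the next block, and all blocks have bounded size.

*Proof of Theorem 4(2).* Call a driver, hub or pump *armed* if it has no entry, or if lo is at most the worth of its first leaf. A finite upper bound is stored only after all children have been searched. It is therefore at least the worth of the last leaf.

**Drivers.** An *activation* is a call on an armed driver with α ≤ a < β ≤ 30(t+1). There is no hit, narrowing does not alter β, and the first leaf makes α = a. As long as the inner children fail high, each receives the window (−β, −a). If all do so, the last leaf makes the driver fail high.

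A plain driver activated with β = 30(t+1) passes the window (−30(t+1), 30t) to its inner children. This activates an armed plain child in the same way. Since |θ| ≤ B+21, it also activates the armed pair of drivers in a query. The nodes of S then receive the null window (θ−1, θ).

Every call on an internal node below will either be an activation that fails high or have a null window. So no exact entry is stored within the blocks.

**Extreme calls.** With respect to block k, call a null window *high* if α ≥ B, and *low* if β ≤ −B.

A low window on a driver, hub or pump of a lower block gives a hit or a cutoff at the first leaf. An armed node stays armed. A high window on a target makes it fail low, so it ends with an upper bound and is armed. During this call its children receive only low windows. Thus neither kind of call on a target disarms any node or enters any link.

A link of block k will receive only high and low windows. If a call has the same direction as the previous one, it is a hit at the first node of the link, if there is one. Otherwise no entry in the link stops it. It then reaches the target with a high or low window, and overwrites the whole link.

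We maintain the invariant that, between rounds, the last call on each link was low, if there was one.

**A refresh arms all targets.** Suppose that the hubs in H are armed. We claim that before round i they have lo < −b_i, and that the pumps of every earlier round m have lo = b_m. This holds for i = 1, since −B−22 < −b₁.

In the first query of round i, each hub is expanded. Its first leaf causes no cutoff, and its pumps receive the window (b_i, b_i+1). Pumps from earlier rounds are hits and fail high. The pump p_{ij} returns b_i and ends with the entry (−∞, b_i]. Its link receives at most a low call. The hub then cuts off and stores lo = −b_i.

In the second query, p_{ij} is expanded with the window (−B−1, −B). Its first leaf causes no cutoff, so its link receives a high call. The link is worth between −B and B. The pump therefore fails high and stores lo ≤ B.

In the third query, p_{ij} is expanded again, with the window (B, B+1). Its link receives a low call and is worth at most B. The last leaf causes a cutoff, and the pump stores lo = b_i.

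This proves the claim for the next round and restores the link invariant. All queried nodes have failed high. The last two calls on each link both reached its target, with windows of opposite directions. The high window armed the target, and no later call in the refresh disarms it.

**Induction.** Suppose that the drivers and hubs of block k are armed, and activate R_k with β = 30(d+1). Each driver of the block is called exactly once, and each hub is used in only one refresh. So each is still armed when it is first needed.

Each of the two refreshes arms the drivers and hubs of block k−1, and is followed by an activation of R_{k−1}. By induction, R_k fails high after activating R₀ exactly 2^k times.

Finally, give the root the children ⟨−30(d+1)⟩ and R_k. Since the table starts empty, this produces the required activation. ∎

## 6 Results

The table summarizes the classification. The prediction results hold for all settings of NARROW, SCOUT and MOVE, with or without iterative deepening. The last column gives worst-case counts for a single search.

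| table design | prediction | expansions on layered graphs |
|---|---|---|
| one bound, always replace (as in NegamaxTTW) | PSPACE-complete | 2^{Ω(n)} without SCOUT and MOVE |
| one bound, prefer depth (as in NegamaxTTM) | PSPACE-complete | 2^{Ω(n)} without SCOUT and MOVE |
| two bounds, always replace | PSPACE-complete | at most (2K+1)n |
| two bounds, prefer depth | in P | at most (2K+1)n |

On general graphs, every variant needs 2^{Ω(√n)} expansions in the worst case, and 2^{Ω(n)} without MOVE.

In [12], the lookup phase decides whether the witness criterion holds. For the complexity of prediction, only the update phase matters. Within our family, prediction is PSPACE-complete whenever an entry can return to an earlier state, and is in P otherwise.

## 7 Conclusions

Depth-limited alpha-beta search with a traditional transposition table can carry out arbitrary polynomial-space computations on explicitly given game graphs. This explains why a criterion such as that of [12] must accept values that the algorithm never returns: unless NP = PSPACE, efficiently checkable witnesses cannot close the gap. The layered lower bound also gives a worst-case reason for storing two bounds that does not depend on the size of the table.

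Our graphs are artificial, and their range of evaluations grows with their size. The results do not describe typical behavior in any particular game, and the proofs have not been mechanized.

Three questions remain. The first is whether prediction stays hard with a fixed number of evaluations. The second is whether best-move ordering makes one-bound tables polynomial on layered graphs. The third is how the classification extends to tables that keep a separate depth for each bound.

## References

1. Adler, I., Papadimitriou, C.H., Rubinstein, A.: On simplex pivoting rules and complexity theory. In: IPCO (2014)
2. Breuker, D.M., Uiterwijk, J.W.H.M., van den Herik, H.J.: Replacement schemes for transposition tables. ICCA Journal 17(4), 183–193 (1994)
3. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. In: SODA (2015)
4. Fearnley, J., Savani, R.: The complexity of the simplex method. In: STOC (2015). arXiv:1404.0605
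5. Knuth, D.E., Moore, R.W.: An analysis of alpha-beta pruning. Artificial Intelligence 6(4), 293–326 (1975)
6. Li, J., Zanuttini, B., Cazenave, T., Ventos, V.: Generalisation of alpha-beta search for AND-OR graphs with partially ordered values. In: IJCAI (2022)
7. Marsland, T.A.: A review of game-tree pruning. ICCA Journal 9(1) (1986)
8. Martelli, A.: On the complexity of admissible search algorithms. Artificial Intelligence 8(1), 1–13 (1977)
9. Plaat, A., Schaeffer, J., Pijls, W., de Bruin, A.: Best-first fixed-depth minimax algorithms. Artificial Intelligence 87, 255–293 (1996)
10. Reinefeld, A.: An improvement to the Scout tree search algorithm. ICCA Journal 6(4) (1983)
11. Savitch, W.J.: Relationships between nondeterministic and deterministic tape complexities. Journal of Computer and System Sciences 4(2), 177–192 (1970)
12. Wesselink, W., Huizing, K., van de Wetering, H.: Formal verification of minimax algorithms. arXiv:2509.20138 (2025)
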